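# Normal Inference with Arbitrary Errors in Spillover Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a spillover effect can be reported with a standard error and normal critical values if nothing is assumed about the unobservables. The effect is constant, the exposure is any known formula of the shocks, and the design is known. Fix a weighted recentered IV estimator, and impose a mild condition on the expected exposure. We show that some estimator is at least as precise and has a uniformly asymptotically normal $t$-statistic if and only if quadratic forms in the weighted exposure concentrate and no single direction dominates. The estimator is a randomized residual adjustment of IV. Under a condition stronger by a logarithmic factor, an explicit gradient flow provides the adjustment. We apply the result to bounded linear exposures, with errors restricted only in their average second moment. On every sequence of networks where some experiment yields shrinking honest intervals, the design of Borusyak, Hull and Munro (2026) then yields normal intervals whose worst-case length is asymptotically within $\sqrt{\pi/2}$ of the best possible.

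## 1 Introduction

A spillover experiment usually ends with an estimate and a standard error. Reading them requires a normal approximation, which is hard to justify in a network. Units that share shocks have dependent exposures, and their unobservables may follow the same pattern. The estimator can then be consistent but far from normal, and its usual $t$-test can over-reject in arbitrarily large samples.

Borusyak, Hull and Munro (2026, henceforth BHM) choose a design and a recentered instrumental variable (IV) to minimize worst-case approximate variance. Their variance theory covers any network, nonlinear exposures, and strongly dependent errors. Their central limit theorem is much narrower. It needs a linear exposure, a sparse assignment covariance, a well-conditioned exposure covariance, and convergence and third-moment conditions on the errors. As they point out, it gives no approximation that is uniform over their error class. This leaves open whether a design that is robust in variance supports inference that is equally robust.

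This paper characterizes when it does. We allow any known design, any known exposure formula, and any error vector. We seek an estimator whose $t$-statistic is asymptotically standard normal for every sequence of errors, and whose standard error is asymptotically no larger than that of recentered IV. Our main result, under a constant effect and a mild condition on the expected exposure, is that one exists exactly when two conditions hold. No direction may carry a fixed share of the first stage, and every bounded reweighting of the first stage must obey a law of large numbers. Both conditions can be assessed before outcomes are collected. Neither involves sparsity, independence, or the errors.

The intuition is that, under these conditions, non-normality is a form of inefficiency. It comes from a part of the error vector that can be subtracted without weakening the first stage. In simple cases that part consists of a few large clusters or a low-rank factor. In general it has no simple description, and our procedures do not need one. We construct a flow on the residuals along which the variance falls at a rate equal to twice a measure of non-normality. Since the variance is nonnegative, the flow must spend most of its time near normality.

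Three consequences follow.

- Under our conditions, the BHM variance determines the minimax length of honest confidence sets, including the constant.
- Their Gaussian rounding design meets our conditions whenever one explicit eigenvalue ratio vanishes. For their most robust error class and bounded exposures, this happens whenever shrinking honest intervals are possible at all.
- For bounded nonlinear formulas of independent shocks, with average variance bounded away from zero, it suffices that the product of the maximal in- and out-degrees be of smaller order than the sample size.

We contribute first to the literature on design-based inference. Central limit theorems for shift-share and network estimators typically combine independent or weakly dependent shocks with restrictions on the unobservables (Aronow and Samii, 2017; Adão, Kolesár and Morales, 2019; Leung, 2022). For general formulas, Borusyak and Hull (2023) use randomization inference. That approach has exact coverage under constant effects, but does not by itself deliver a normal limit or optimal length. Menzel (2021) shows that non-normal limits are a real concern under two-way dependence. Spectral adjustments are used in specific models by Li and Wager (2022) and in *Spectrally Residualized Shift-Share Instruments* (2026). Our adjustment presumes no spectral or factor structure, and our conditions are necessary as well as sufficient.

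We also add to work on projections of high-dimensional random vectors. Sudakov (1978) and Diaconis and Freedman (1984) show that *most* projections are nearly normal. Bobkov, Chistyakov and Götze (2020) sharpen this under a variance bound for quadratic forms, and our flow builds on their calculation of the Hessian of a characteristic function. Results for most directions do not protect against an adversarial error vector, so we show how to correct *every* direction. Our concentration condition is essentially the one Yaskov (2016) uses to characterize the Marchenko–Pastur law. The existence proof uses a covariance identity from stochastic localization (Eldan, 2020), and the idea of making data-dependent choices from a noisy copy of the data (Tian and Taylor, 2018).

Section 2 gives the characterization and the bound on interval length. Section 3 constructs the explicit adjustment. Section 4 verifies the conditions in two classes of experiments, and Section 5 concludes. Proofs are in Appendix A.

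## 2 Theory

### 2.1 Setting

Shocks $g$ are drawn from a known design $\delta$. The exposure $x=x(g)\in\mathbb R^N$ is a known function of the shocks, with mean $\mu$ and finite covariance $S$. The researcher observes $g$ and
$$y=\beta x+\varepsilon,$$
where $\varepsilon\in\mathbb R^N$ is fixed and unknown. Random errors independent of $g$ are covered by conditioning. Limits are taken along a sequence of such problems, whose index we suppress. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_p$ for the operator and Schatten-$p$ norms.

Fix a weight matrix $A\succeq0$ with $F=\operatorname{tr}(AS)>0$. The recentered instrument, the IV estimator, and its approximate standard deviation are
$$z=A(x-\mu),\qquad \hat\beta=\frac{z'y}{z'x},\qquad s(\varepsilon)=\frac{(\varepsilon'ASA\varepsilon)^{1/2}}{F}.$$
The conventional standard error is $\hat s=s(y-\hat\beta x)$. Taking $A=I$ gives ordinary recentered IV, and a residual-maker matrix adds controls. BHM's optimal instrument has $A=(S^\dagger)^{1/(p+1)}$.

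It is convenient to absorb the weights. Multiply $x-\mu$, $\mu$, $x$, $\varepsilon$ and $y$ by $A^{1/2}/\sqrt F$, and call the results $H$, $h$, $X$, $e$ and $Y$. Let
$$D=\mathbb E[HH'],\qquad |w|_D=(w'Dw)^{1/2}.$$
Then $\operatorname{tr}D=1$, $X=H+h$, $\hat\beta-\beta=H'e/H'X$, and $s(\varepsilon)=|e|_D$.

**Assumption 1.** $|h|=O(1)$ and $|h|_D\to0$.

This keeps the expected exposure from disturbing the first stage. It holds trivially when $\mu$ is controlled for, so that $A\mu=0$.

### 2.2 When Normal Inference Is Possible

A *procedure* is a pair $(\tilde\beta,\tilde s)$, with $\tilde s\ge0$, computed from $(g,y)$ and independent random numbers. We call it *uniformly normal without loss* if, along every sequence $(\beta,\varepsilon)$ with $s(\varepsilon)>0$,
$$\frac{\tilde\beta-\beta}{\tilde s}\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad \tilde s\le(1+o_p(1))\,s(\varepsilon).\tag{1}$$
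The ratio is read as infinite when $\tilde s=0$. Because the sequence is arbitrary, both statements hold uniformly in $(\beta,\varepsilon)$. The second rules out obtaining normality by swamping the estimator with noise.

Two features of the design matter:
$$d=\|D\|,\qquad \kappa=\sup_{B=B',\ \|B\|\le1}\mathbb E\,\big|H'BH-\operatorname{tr}(BD)\big|.$$
Here $d$ is the largest share of the expected first stage carried by one direction. The quantity $\kappa$ measures how far reweighted first stages fall from their means.

**Theorem 1.** *Under Assumption 1, a procedure that is uniformly normal without loss exists if and only if $d\to0$ and $\kappa\to0$. In that case it can be chosen so that $\tilde s\le\hat s$ whenever $\hat\beta$ is defined.*

**The Adjusted Estimator.** Our procedures apply a random map $f$ to the standardized IV residual. Let $\omega=d^{1/4}$ and draw $U$ uniformly on $[0,1]$. Round $\hat s$ up to the nearest point $\bar s$ of the grid $\{e^{\omega(j+U)}:j\in\mathbb Z\}$. Then set
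$$w=f\Big(\frac{Y-\hat\beta X}{\bar s}\Big),\qquad \tilde\beta=\hat\beta+\bar s\,\frac{H'w}{H'X},\qquad \tilde s=\min\{\bar s\,|w|_D,\ \hat s\}.\tag{2}$$
If $H'X<1/2$ or $\hat s=0$, report $\tilde s=0$ and $\tilde\beta=\hat\beta$, taking $\tilde\beta=0$ if $\hat\beta$ is undefined. When $f$ is the identity, (2) returns IV and its conventional standard error. The rounding is a version of Le Cam's discretization device.

The proof of Theorem 1 uses a map that subtracts a prediction of the residual. The prediction is made from a copy of the residual so noisy that it reveals almost nothing about the shocks. Even so, the copy retains everything in the errors that causes non-normality.

Both this map and the one in Section 3 finish by adding noise of smaller order than $s(\varepsilon)$. That noise matters only when the adjustment removes all but a vanishing share of the variance. In that case it keeps the standard error from degenerating.

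### 2.3 Shortest Confidence Intervals

For $p\in[1,\infty)$ and fixed $\sigma>0$, BHM consider the class $\mathcal F_p(\sigma)$ of error distributions with $\|\mathbb E[\varepsilon\varepsilon']\|_p\le N^{1/p}\sigma^2$. Their Theorem 1 shows that $A=(S^\dagger)^{1/(p+1)}$ gives
$$\sup_{\mathcal F_p(\sigma)}\mathbb E[s(\varepsilon)^2]=V:=N^{1/p}\sigma^2F^{-(p+1)/p}.\tag{3}$$

Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the $1-\alpha/2$ normal quantile. A confidence set is *honest* if its coverage is at least $1-\alpha-o(1)$ uniformly over $\beta\in\mathbb R$ and $\mathcal F_p(\sigma)$. Its *worst-case length* is the supremum of its expected Lebesgue measure over the same set.

**Theorem 2.** *Let $p<\infty$, $A=(S^\dagger)^{1/(p+1)}$ and $\mu\in\operatorname{Col}(S)$. Suppose Assumption 1 holds and $d,\kappa\to0$. Then the interval $\tilde\beta\pm c_\alpha\tilde s$ from Theorem 1 is honest, with worst-case length $(2c_\alpha+o(1))\sqrt V$. Every honest confidence set under the same design has worst-case length at least $(2c_\alpha-o(1))\sqrt V$.*

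The lower bound covers all methods, including inverted randomization tests and sets based on nonlinear or non-recentered estimators.

### 2.4 Special Cases

**Unequal Groups.** Assign independent fair shocks to four groups of size $N/8$ and to $N/2$ singletons, and use the optimal instrument for $p=1$. Let $\varepsilon_i=1$ in the large groups and $\varepsilon_i=0$ elsewhere. The conventional $t$-statistic converges to half the sum of four random signs, so a nominal 5% test has limiting size 12.5%. Yet $d,\kappa\to0$, so Theorem 1 applies. The large groups cause all of the non-normality while supplying a vanishing share of the first stage.

**Two-Sided Experiments.** Let the units be pairs $(k,l)$ of $K$ buyers and $K$ sellers. Let $x_{kl}$ be the product of independent random signs assigned to $k$ and $l$, and take $A=I$. If $\varepsilon_{kl}$ is one plus independent standard normal noise, the conventional $t$-statistic converges to $(Z_1Z_2+Z_3)/\sqrt2$ for independent standard normal $Z_j$. No small set of observations is responsible. Subtracting the rank-one part of the errors restores normality and halves the variance. Proposition 1 below shows that Theorem 1 applies for every error array.

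**A Design That Cannot Be Repaired.** Split the units into two halves and select one by a coin flip. Give its units independent $\pm1$ exposures, give the others zero, and take $A=I$. The first stage is constant and $d=1/N$. However, $B=\operatorname{diag}(I,-I)$ gives $H'BH=\pm1$, so $\kappa\ge1$. No procedure satisfies (1). Concentration of the first stage alone is therefore not enough.

### 2.5 Local Misspecification

Suppose instead that $y=\beta x+\varepsilon+b(g)$, where $b$ is an arbitrary function with $|A^{1/2}b|/\sqrt F=O_p(s(\varepsilon))$. This allows omitted spillovers and effect heterogeneity on the scale of the standard error. Our procedures still satisfy (1), with $\beta$ replaced by $\beta+z'b/z'x$; see Appendix A.1. The adjustment thus leaves the local estimand of IV unchanged. We make no claim about heterogeneity of larger order.

## 3 An Explicit Adjustment

The map in the proof of Theorem 1 comes from a minimax argument. We now give an explicit one. Since $H\in\operatorname{Col}(D)$ almost surely, we first project the argument of $f$ on this space and treat $D$ as nonsingular.

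Let $\chi_w(\lambda)=\mathbb E_\delta[e^{i\lambda H'w}]$, which the researcher knows. On $\mathcal K=\{w:|w|_D\le2\}$ define
$$\Delta(w)=\int_{\mathbb R}\big|e^{\lambda^2|w|_D^2/2}\chi_w(\lambda)-1\big|^2e^{-5\lambda^2}d\lambda,\qquad \Psi(w)=\int_0^\infty\Delta(e^{-tD}w)\,dt.$$
The function $\Delta$ is a variant of the Epps and Pulley (1983) distance. It vanishes exactly when $H'w$ is normal. Integrating along a semigroup to obtain $\Psi$ follows the generator approach to Stein's method (Barbour, 1990).

Let $\varphi_t(w)$ solve $\partial_t\varphi_t=-\nabla\Psi(\varphi_t)$ with $\varphi_0(w)=w$. Set $\varphi_t(w)=w$ outside $\mathcal K$. The key identity, valid on $\mathcal K$, is
$$\frac{d}{dt}\,|\varphi_t(w)|_D^2=-2\Delta(\varphi_t(w)).\tag{4}$$

**Theorem 3.** *Suppose Assumption 1 holds and $(\kappa+d)\log(eN)\le\rho$ for a known sequence $\rho\to0$. Let $T=\sqrt{\log(1/\rho)}$ and $\eta=(\log T)^{-1/4}$. Draw independent standard normal vectors $\gamma,\zeta$ and an independent time $\tau$ uniform on $[0,T]$. Then (2) with*
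$$f(w)=\varphi_\tau(w+\eta\gamma)+\eta\zeta$$
*is uniformly normal without loss. Theorem 2 applies to this procedure as well.*

Identity (4) delivers both normality and the variance guarantee. The remaining concern is that the flow might remove signal along with noise. It does not, because the Hessian of $\Psi$ is bounded and nearly annihilates $H$. A change in $\beta$ therefore passes through the flow almost unaltered.

## 4 Applications

### 4.1 Optimal Designs on Arbitrary Networks

Let $x=Wg$ with $g\in\{0,1\}^K$, where $W$ has no zero column, and let $p<\infty$. BHM maximize $\operatorname{tr}((W\Sigma W')^{p/(p+1)})$ over $\Sigma\succeq0$ with diagonal entries $1/4$. Their Proposition 3 gives a solution of the form
$$\Sigma^*=\frac{L^{-1/2}M^pL^{-1/2}}{4\operatorname{tr}(M^p)},\qquad M=L^{-1/2}W'WL^{-1/2},\tag{5}$$
where $L$ is a positive diagonal matrix of trace one. Their Gaussian rounding design sets $g_k=\mathbf 1[\xi_k\ge0]$ for $\xi\sim\mathcal N(0,\Sigma^*)$. Define
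$$V^*=\frac{4N^{1/p}\sigma^2}{\operatorname{tr}(M^p)^{1/p}},\qquad d^*=\frac{\|M^p\|}{\operatorname{tr}(M^p)}.$$
Here $V^*$ is the variance (3) evaluated at $S=W\Sigma^*W'$.

**Theorem 4.** *Use Gaussian rounding and $A=(S^\dagger)^{1/(p+1)}$.*

*(a) For every $W$, we have $|h|^2\le\pi/2$, $d\le(\pi/2)d^*$ and $\kappa\le10(d^*)^{1/6}$.*

*(b) If $d^*\to0$, the adjusted estimator is uniformly normal without loss. Its interval is honest, with worst-case length at most $(2c_\alpha+o(1))\sqrt{\pi V^*/2}$. Under any design, every honest set has worst-case length at least $(2c_\alpha-o(1))\sqrt{V^*}$.*

*(c) Let $p=1$ and $\max_i\sum_k|w_{ik}|\le1$. If some sequence of designs admits honest sets whose worst-case length tends to zero, then $d^*\to0$.*

In the setting of part (c), normal inference requires nothing of the network beyond what is needed for shrinking intervals. Dense networks, hubs, nearly collinear exposures, and any relative size of $N$ and $K$ are allowed. The explicit procedure of Theorem 3 applies when $d^*\log^6(eN)\to0$.

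### 4.2 Nonlinear Formulas of Independent Shocks

Now let $g_1,\dots,g_K$ be independent and let the formula be arbitrary. Obtain $g^{(k)}$ from $g$ by redrawing shock $k$, and put
$$J_k=H(g)-H(g^{(k)}),\qquad \iota^2=\mathbb E\,\Big\|\sum_k\mathbb E[J_kJ_k'\mid g]\Big\|.$$

**Proposition 1.** *We have $d\le\iota^2/2$ and $\kappa\le6\iota$. In particular, let $A=I$ and $x_i\in[0,1]$, with $N^{-1}\sum_i\operatorname{Var}[x_i]$ bounded away from zero. Suppose each exposure depends on at most $k_{\rm in}$ shocks and each shock enters at most $k_{\rm out}$ exposures. If $k_{\rm in}k_{\rm out}=o(N)$, a procedure that is uniformly normal without loss exists.*

This covers threshold exposures, such as having at least one treated friend, with no further restriction on functional form.

## 5 Conclusion

With a constant effect and a known design, the possibility of uniformly normal inference without loss of precision is a property of the experiment. Under Assumption 1, it requires exactly that the first stage be spread over many directions and stable under reweighting. Restrictions on the unobservables can then be replaced by an adjustment to the estimator.

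Our results are asymptotic and concern a randomized estimator. The rates implicit in the proofs are very slow, and we have not studied numerical performance. Useful finite-sample bounds remain open, as does an extension to effect heterogeneity of fixed size.

# Appendix

## A Proofs of Main Results

Throughout, $C$ denotes a constant that does not vary along the sequence. The vectors $\gamma$ and $\zeta$ are independent and standard normal. We often use $|w|_D\le\sqrt d\,|w|$.

### A.1 Two Preliminary Lemmas

In this subsection Assumption 1 holds and $d,\kappa\to0$. Hence $|H|\to_p1$, $H'X\to_p1$ and $|X|=O_p(1)$. Projecting a vector $w$ on $\operatorname{Col}(D)$ preserves $H'w$ and $|w|_D$, and does not increase $|w|$. We may therefore take $D$ to be nonsingular when constructing $f$.

Let $\mathcal V=\{v:e^{-\omega}\le|v|_D\le1\}$. Call a random map $f$, independent of $g$, a *normalizer* if the following holds. For every deterministic sequence $v\in\mathcal V$ and every $a=a(g)$ with $|a|=O_p(1)$, the vector $w=f(v+a)$ satisfies
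$$|w|_D\le1+o_p(1),\qquad \frac{H'(w-a)}{|w|_D}\Rightarrow\mathcal N(0,1).\tag{A1}$$

**Lemma A1.** *If $f$ is a normalizer, procedure (2) is uniformly normal without loss.*

*Proof.* Write $s=s(\varepsilon)$. By Chebyshev's inequality, $\hat\beta-\beta=O_p(s)$. The residual is $e-(\hat\beta-\beta)X$, so $\hat s/s=1+O_p(\sqrt d)$. Let $s_0$ be $s$ rounded up to the random grid. Then
$$\Pr(\bar s\ne s_0)\le\mathbb E\min\{1,|\log(\hat s/s)|/\omega\}\to0,$$
so we may replace $\bar s$ by $s_0$.

Given $U$, the vector $v=e/s_0\in\mathcal V$ is deterministic, and $a=-(\hat\beta-\beta)X/s_0$ is $O_p(1)$. We have $w=f(v+a)$ and
$$\tilde\beta-\beta=s_0\,\frac{H'(w-a)}{H'X}.$$
Property (A1) holds along every sequence of values of $U$, and hence unconditionally. It gives $(\tilde\beta-\beta)/(s_0|w|_D)\Rightarrow\mathcal N(0,1)$. Finally, $\tilde s/(s_0|w|_D)=\min\{1,\hat s/(s_0|w|_D)\}\to_p1$ and $\tilde s\le\hat s$. ∎

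For the claim in Section 2.5, add $A^{1/2}b/(s_0\sqrt F)$ to $a$. The left side of the last display becomes $\tilde\beta-\beta-z'b/z'x$, and the proof is otherwise unchanged.

Next define
$$\psi_r(\lambda)=\chi_r(\lambda)-e^{-\lambda^2|r|_D^2/2},\qquad \Delta_0(r)=\int|\psi_r(\lambda)|^2e^{-5\lambda^2}d\lambda.$$
Note that $\Delta_0\le\Delta$ on $\mathcal K$.

**Lemma A2.** *Let $d\le\epsilon\to0$ and $\eta=(\log(1/\epsilon))^{-1/4}$. Let $r$ be independent of $g$, with $|r|_D\le1+o_p(1)$ and $\Delta_0(r)=O_p(\epsilon)$. Suppose*
$$H'(w_0-r-a)=o_p(\eta),\qquad |w_0-r|_D=o_p(\eta).$$
*If $\zeta$ is independent of $(g,r,w_0)$, then $w=w_0+\eta\zeta$ satisfies (A1).*

*Proof.* Put $\varsigma^2=|r|_D^2+\eta^2$. Both $r'D\zeta$ and $|\zeta|_D^2-1$ are $O_p(\sqrt d)=o_p(\eta)$. Hence $|w|_D/\varsigma\to_p1$, which gives the first claim. We can write $H'\zeta=|H|Z$, with $Z$ standard normal and independent of $(g,r)$. Thus
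$$H'(w-a)=H'r+\eta Z+o_p(\eta).$$

When $|r|_D\le2$, the function $\psi_r$ is 4-Lipschitz and bounded by 2. Its modulus is therefore at least $|\psi_r(\lambda)|/2$ within distance $|\psi_r(\lambda)|/8$ of any $\lambda$. This gives $|\psi_r(\lambda)|^3\le Ce^{10\lambda^2}\Delta_0(r)$. For fixed $\lambda$, it follows that
$$|\psi_r(\lambda/\varsigma)|^3=O_p\big(\epsilon\,e^{10\lambda^2/\eta^2}\big)=o_p(1).$$
So the characteristic function of $(H'r+\eta Z)/\varsigma$ given $r$ is $e^{-\lambda^2/2}+o_p(1)$. ∎

### A.2 Theorem 1: Sufficiency

Let $\mathcal L(r)=\Delta_0(r)+(|r|_D-1)_+$, which is bounded on $\mathcal K$. We first show that, under any prior, subtracting a posterior mean makes this loss small.

**Lemma A3.** *Suppose $d,\kappa\to0$ and fix $t_0>0$. For any sequence of finitely supported priors on $\mathcal V$, there are $t\in[t_0,2t_0]$ with the following property. If $v$ follows the prior, $\xi=tv+\sqrt t\,\gamma$, and $m(\xi)=\mathbb E[v\mid\xi]$, then $\mathbb E\,\mathcal L(v-m(\xi))\to0$.*

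*Proof.* The posterior is the prior reweighted by $\exp(\xi'v-t|v|^2/2)$. Its log normalizing constant has gradient $m(\xi)$ and Hessian $\Sigma(\xi)=\operatorname{Var}[v\mid\xi]$.

We use the identity $\frac{d}{dt}\mathbb E[\Sigma]=-\mathbb E[\Sigma^2]$. This is equation (11) in the arXiv version of Eldan (2020); see El Alaoui and Montanari (2022) for its formulation in terms of posteriors. The function $q(\xi)=\operatorname{tr}(D\Sigma(\xi))$ takes values in $[0,1]$. Integrating the identity therefore gives a $t\in[t_0,2t_0]$ with
$$\mathbb E\operatorname{tr}(D\Sigma^2)\le1/t_0,\qquad\text{and hence}\qquad \mathbb E\operatorname{tr}(D\Sigma D\Sigma)\le d/t_0.\tag{A2}$$

*Step 1: posterior variances.* Let $H_1,H_2$ be independent copies of $H$, independent of $(v,\xi)$. Fix $\lambda\in\mathbb R^2$ and put
$$a=\lambda_1H_1+\lambda_2H_2,\qquad Z(\xi)=a'\Sigma(\xi)a-|\lambda|^2q(\xi).$$
The event $\mathcal G=\{|H_1|,|H_2|\le2\}$ has probability tending to one.

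Split the spectrum of $\Sigma$ at a level $b$. The lower part has norm at most $b$, and the upper part is dominated by $\Sigma^2/b$. Thus
$$\mathbb E|H_j'\Sigma H_j-q|\le b\kappa+\frac{2}{bt_0}.$$
Also $\mathbb E(H_1'\Sigma H_2)^2\le d/t_0$ by (A2). Since $b$ is arbitrary, $\mathbb E|Z(\xi)|\to0$. Moreover, (A2) gives $\mathbb E|\Sigma a|^2\le C$, so $\mathbb E[Z(\xi)^2;\mathcal G]\le C$. By Cauchy–Schwarz, $\mathbb E[|Z(\xi)|^{3/2};\mathcal G]\to0$.

*Step 2: shifting the observation.* Let $u\in[0,1]$. Given $(v,H_1,H_2)$, the likelihood ratio of $\xi+ua$ to $\xi$ has third moment $\exp(3u^2|a|^2/t)$. This is bounded on $\mathcal G$. Hölder's inequality then gives, uniformly in $u$,
$$\mathbb E[|Z(\xi+ua)|;\mathcal G]\to0,\qquad \mathbb E[|\Sigma(\xi+ua)a|;\mathcal G]\le C.$$

Since $\partial_um(\xi+ua)=\Sigma(\xi+ua)a$, the second bound implies
$$\mathbb E[|m(\xi+ua)-m(\xi)|_D;\mathcal G]\le C\sqrt d.$$
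Every posterior is supported on $\mathcal V$, so $|m|_D\le1$ and $q=1-|m|_D^2+O(\omega)$ at every argument. Hence $\mathbb E[|q(\xi+ua)-q(\xi)|;\mathcal G]\to0$ uniformly in $u$.

*Step 3: posterior normality.* Let $r=v-m(\xi)$. Taylor's formula and Step 2 give
$$\log\mathbb E[e^{a'r}\mid\xi,H_1,H_2]=\int_0^1(1-u)\,a'\Sigma(\xi+ua)a\,du=\tfrac12|\lambda|^2q(\xi)+o_p(1).$$
Every subsequence has a further subsequence on which the remainder vanishes almost surely for all rational $\lambda$. Since $q\in[0,1]$, the continuity theorem for moment generating functions yields, for each $\lambda\in\mathbb R^2$,
$$\mathbb E[e^{ia'r}\mid\xi,H_1,H_2]=e^{-|\lambda|^2q(\xi)/2}+o_p(1).$$

For a scalar $\theta$, apply this at $\lambda=(\theta,-\theta)$, $(\theta,0)$ and $(0,-\theta)$. We obtain
$$\mathbb E\big|\chi_r(\theta)-e^{-\theta^2q/2}\big|^2=\mathbb E\Big[\big(e^{i\theta H_1'r}-e^{-\theta^2q/2}\big)\big(e^{-i\theta H_2'r}-e^{-\theta^2q/2}\big)\Big]\to0.$$

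*Step 4: identifying the variance.* We have
$$|r|_D^2=|v|_D^2-|m|_D^2-2m'Dr=q+O(\omega)-2m'Dr.$$
By (A2),
$$\mathbb E(m'Dr)^2=\mathbb E[m'D\Sigma Dm]\le\mathbb E\|D^{1/2}\Sigma D^{1/2}\|\le\sqrt{d/t_0}.$$
Thus $|r|_D^2=q+o_p(1)$. Step 3 and dominated convergence now give $\mathbb E\mathcal L(r)\to0$. ∎

**Construction of the normalizer.** Let $\mathcal V_0$ be a finite subset of the compact set $\mathcal V$ that comes within Euclidean distance $d$ of each of its points. Consider the following decision problem. The parameter is $v\in\mathcal V_0$, the observation is $v+R\gamma$, the actions satisfy $|m|_D\le1$, and the loss is $\mathcal L(v-m)$.

For fixed $R$, the observation can be used to simulate that of Lemma A3 with $t_0=1/(2R^2)$. So the supremum of the Bayes risks tends to zero. With finitely many parameter values and bounded loss, this supremum equals the minimax risk over randomized rules (Ferguson, 1967, Section 2.9). By a diagonal argument, there are $R\to\infty$, randomized rules $\hat m$, and $\epsilon\to0$ with $\epsilon\ge d$, such that
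$$\max_{v\in\mathcal V_0}\mathbb E\,\mathcal L\big(v-\hat m(v+R\gamma)\big)\le\epsilon.$$
With $\eta$ as in Lemma A2, define
$$f(w)=w-\hat m(w+R\gamma)+\eta\zeta.$$

Take $v\in\mathcal V$ and $a=a(g)=O_p(1)$, and let $v_0\in\mathcal V_0$ be nearest to $v$. The total variation distance between the laws of $(g,v+a+R\gamma)$ and $(g,v_0+R\gamma)$ is at most
$$\mathbb E\min\{1,(|a|+d)/R\}\to0.$$
In verifying (A1), we may therefore replace the argument of $\hat m$ by $v_0+R\gamma$. Lemma A2 then applies with
$$r=v_0-\hat m(v_0+R\gamma),\qquad w_0=r+a+v-v_0,$$
because both of its remainders are $O_p(\sqrt d)=o_p(\eta)$. So $f$ is a normalizer, and Lemma A1 completes the proof. ∎

### A.3 Theorem 1: Necessity

We use the following fact. If $\Omega\succeq0$ and $u\in\operatorname{Col}(\Omega)$, then for any vector $k$,
$$(u+k)'(\Omega+R^2kk')^\dagger(u+k)\le u'\Omega^\dagger u+R^{-2}.\tag{A3}$$
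Indeed, the left side is the minimum of $|a|^2+c^2$ subject to $\Omega^{1/2}a+cRk=u+k$.

Suppose a procedure satisfies (1). Let $B$ be symmetric on $\operatorname{Col}(A)$, with $\|B\|\le2$ and $\operatorname{tr}(BD)=0$. Fix $|\theta|\le1/4$ and set $\Omega=I+\theta B$. Choose $R\to\infty$ with $R|h|_D\to0$.

Draw $e=e_0+RZh$, where $e_0\sim\mathcal N(0,\Omega)$ and $Z$ is an independent standard normal. Give $\beta$, and the component of $\varepsilon$ in $\ker A$, independent spherical Gaussian priors whose variances diverge sufficiently fast. By (A3), the posterior of $\beta$ is normal with precision at most $H'\Omega^{-1}H+o_p(1)$. Also $s(\varepsilon)=|e_0|_D+o_p(1)$.

Let $\Pi(c)=\Pr(|Z|\le c)$. The posterior bounds $\Pr(|\tilde\beta-\beta|\le c)$ from above. Property (1), being uniform, can be integrated over the prior and bounds the same probability from below. Together they give, for every $c>0$,
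$$\mathbb E\,\Pi\big(c\sqrt{H'\Omega^{-1}H}\big)\ge\mathbb E\,\Pi(c/|e_0|_D)-o(1).\tag{A4}$$

*Step 1: $d\to0$.* Take $\theta=0$. From any subsequence, extract one on which $|H|\Rightarrow Q$ and $|e_0|_D\Rightarrow s_\infty$. All moments of $|e_0|_D$ are bounded, so $\mathbb Es_\infty^2=1$. Also $\mathbb EQ^2\le1$.

Pass to the limit in (A4), divide by $c\,\Pi'(0)$, and let $c\downarrow0$. Fatou's lemma gives $\mathbb E[1/s_\infty]\le\mathbb EQ\le1$. By the strict form of Jensen's inequality, $s_\infty=1$ almost surely. Hence $2\operatorname{tr}(D^2)=\operatorname{Var}[|e_0|_D^2]\to0$, so $d\to0$.

*Step 2: $\kappa\to0$.* For each $\theta$, the variable $|e_0|_D^2$ has mean one and variance $O(d)$. The right side of (A4) thus tends to $\Pi(c)$. For $0<b<1$, it follows that
$$\limsup\Pr(H'\Omega^{-1}H\le b^2)\le\frac{1-\Pi(c)}{1-\Pi(bc)}.$$
Letting $c\to\infty$ shows that $H'\Omega^{-1}H\ge1-o_p(1)$. At $\theta=0$, this and $\mathbb E|H|^2=1$ imply that $|H|^2\to1$ in $L^1$.

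For general $\theta$, we have $\Omega^{-1}\preceq(1+8\theta^2)I-\theta B$. Therefore $\theta H'BH\le8\theta^2+o_p(1)$. Taking arbitrarily small $\theta$ of both signs gives $H'BH\to_p0$. The convergence also holds in $L^1$, because $|H'BH|\le2|H|^2$ is uniformly integrable.

Finally, for any sequence of symmetric $B_0$ with $\|B_0\|\le1$, apply this to $B=B_0-\operatorname{tr}(B_0D)I$, restricted to $\operatorname{Col}(A)$. We obtain $\mathbb E|H'B_0H-\operatorname{tr}(B_0D)|\to0$. ∎

### A.4 Theorem 2

**Lemma A4.** *Suppose $\mathcal N(0,\Omega)\in\mathcal F_p(\sigma)$, $x\in\operatorname{Col}(\Omega)$ almost surely, and $x'\Omega^\dagger x\le(1+o_p(1))/V_0$. Then every honest set has worst-case length at least $(2c_\alpha-o(1))\sqrt{V_0}$.*

*Proof.* Give $\beta$ a Gaussian prior whose variance divided by $V_0$ diverges. Its posterior is normal, with a precision $P$ that satisfies $PV_0\le1+o_p(1)$. Let $\phi$ be the standard normal density. Any confidence set $\mathcal C$ obeys
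$$\Pr(\beta\in\mathcal C\mid\text{data})-\frac{\phi(c_\alpha)}{\sqrt{V_0}}\operatorname{Leb}(\mathcal C)\le\int\Big(\phi(t)-\frac{\phi(c_\alpha)}{\sqrt{PV_0}}\Big)_+dt.$$
The right side is bounded, continuous and nondecreasing in $PV_0$. At $PV_0=1$ it equals $1-\alpha-2c_\alpha\phi(c_\alpha)$. Take expectations and use honesty. ∎

**Upper bound.** Honesty follows from Theorem 1 by conditioning on $\varepsilon$. If $s(\varepsilon)=0$, the interval equals $\{\beta\}$ whenever $H'X\ge1/2$.

For fixed $\varepsilon$, since $\tilde s=0$ when $H'X<1/2$,
$$\mathbb E\tilde s\le s(\varepsilon)+2\,\mathbb E\big[|H'e|\,|X|_D\big]\le s(\varepsilon)\Big(1+2\sqrt{d(1+|h|^2)}\Big).$$
Jensen's inequality and (3) give the bound on length.

**Lower bound.** Here $\|A^\dagger\|_p=F^{1/p}$ and $\|A^\dagger\|=(dF)^{1/p}$. Therefore
$$\|VFA^\dagger\|_p=N^{1/p}\sigma^2,\qquad V|\mu|^2\le N^{1/p}\sigma^2|h|^2d^{1/p}.$$
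Choose $R\to\infty$ with $R^2d^{1/p}\to0$, and let
$$\Omega=\frac{V(FA^\dagger+R^2\mu\mu')}{1+R^2|h|^2d^{1/p}}.$$
Then $\mathcal N(0,\Omega)\in\mathcal F_p(\sigma)$. By (A3), $Vx'\Omega^\dagger x\le(1+o(1))(|H|^2+R^{-2})$. Lemma A4 applies with $V_0=V$. ∎

### A.5 Theorem 3

**Lemma A5.** *The function $\Psi$ is twice continuously differentiable on a neighborhood of $\mathcal K$. For $w\in\mathcal K$ and a universal constant $C$,*
$$w'D\nabla\Psi(w)=\Delta(w),\qquad \|\nabla^2\Psi(w)\|\le C,\qquad \|D^{1/2}\nabla^2\Psi(w)\|_2^2\le C\rho.$$

*Proof.* Fix $\lambda$ and write $\chi=\chi_w(\lambda)$. Put
$$k=e^{\lambda^2|w|_D^2/2},\quad c=k\chi-1,\quad b=\mathbb E[e^{i\lambda H'w}H],\quad \Gamma=\mathbb E[e^{i\lambda H'w}(HH'-D)].$$
Differentiation gives
$$\nabla c=k(\lambda^2\chi Dw+i\lambda b),$$
$$\nabla^2c=k\big(-\lambda^2\Gamma+\lambda^4\chi Dww'D+i\lambda^3(Dwb'+bw'D)\big).$$

The real and imaginary parts of $\Gamma$ lie between $-2D$ and $2D$. By duality of the trace and operator norms, their trace norms are at most $\kappa$. The vector $Dw$ has the form $D^{1/2}u$ with $|u|\le2$. By Bessel's inequality, so do the real and imaginary parts of $b$. An outer product of two such vectors has trace norm at most $4d$.

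The Hessian of $|c|^2$ is a combination of these matrices, with coefficients bounded by $C(1+\lambda^4)e^{4\lambda^2}$. Integrating against $e^{-5\lambda^2}$ gives, on $\mathcal K$,
$$-CD\preceq\nabla^2\Delta\preceq CD,\qquad \|\nabla^2\Delta\|_1\le C(\kappa+d).\tag{A5}$$
The same domination holds on $\{|w|_D^2<9/2\}$, which justifies differentiating under the integral. Both $\Delta$ and $\nabla\Delta$ vanish at zero, so $\Psi$ is finite and can also be differentiated under the integral.

Let $E_t=e^{-tD}$, which maps $\mathcal K$ into itself. Then
$$w'D\nabla\Psi(w)=-\int_0^\infty\frac{d}{dt}\Delta(E_tw)\,dt=\Delta(w).$$

Write $G_t=\nabla^2\Delta(E_tw)$ and $Q=\nabla^2\Psi(w)=\int_0^\infty E_tG_tE_t\,dt$. Since $\int_0^\infty DE_t^2\,dt=I/2$, the first part of (A5) gives $\|Q\|\le C$. Next,
$$\|D^{1/2}Q\|_2^2=\int_0^\infty\operatorname{tr}(G_tE_tDQE_t)\,dt.$$
We bound the integrand in two ways. The second part of (A5) bounds it by
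$$C(\kappa+d)\|DE_t\|\le C(\kappa+d)\min\{d,1/t\}.$$
The first part bounds it by
$$CN\|D^{3/2}E_t\|\,\|D^{1/2}E_t\|\le CN/t^2.$$
Use the former for $t\le N/d$ and the latter for $t>N/d$. The integral is at most $C(\kappa+d)\log(eN)\le C\rho$. ∎

The lemma proves (4), so the flow stays in $\mathcal K$ for all time. Its Jacobian $\mathcal J_t$ solves $\partial_t\mathcal J_t=-\nabla^2\Psi(\varphi_t)\mathcal J_t$ with $\mathcal J_0=I$. Gronwall's inequality, followed by integration of this equation, gives for $t\le T$
$$\|\mathcal J_t\|\le e^{CT},\qquad \|D^{1/2}(\mathcal J_t-I)\|_2\le Ce^{CT}\sqrt\rho.\tag{A6}$$

We now verify that $f$ is a normalizer. Take $v\in\mathcal V$ and $a=a(g)=O_p(1)$, and set
$$u=v+\eta\gamma,\qquad r=\varphi_\tau(u),\qquad w_0=\varphi_\tau(u+a).$$
We have $|u|_D\le1+o_p(1)$ and $|a|_D=o_p(1)$. So the segment from $u$ to $u+a$ lies in $\mathcal K$ with probability tending to one.

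The vector $r$ is independent of $g$. Identity (4) gives $|r|_D\le|u|_D$ and
$$\mathbb E[\Delta(r);\,u\in\mathcal K]\le2/T.$$
Hence $\Delta_0(r)=O_p(1/T)$. Since $d\le\rho=e^{-T^2}$, (A6) also gives
$$|w_0-r|_D=O_p(\sqrt d\,e^{CT})=o_p(\eta).$$

It remains to control $H'(w_0-r-a)$. Let $\Lambda(w)=|(\mathcal J_\tau(w)-I)'H|$ on $\mathcal K$, and let $\Lambda=0$ elsewhere. When the segment lies in $\mathcal K$,
$$|H'(w_0-r-a)|\le|a|\int_0^1\Lambda(u+ta)\,dt.$$
Because $H$ is independent of $(u,\tau)$, (A6) implies $\mathbb E\Lambda(u)^2\le Ce^{CT}\rho$.

Given $(g,\tau)$, the likelihood ratio of $u+ta$ to $u$ has second moment at most $e^{|a|^2/\eta^2}$. For any fixed $b$ and all $t\in[0,1]$, Cauchy–Schwarz therefore gives
$$\mathbb E[\Lambda(u+ta);\,|a|\le b]\le C\exp\Big(\tfrac12b^2\sqrt{\log T}+CT-\tfrac12T^2\Big)=o(\eta).$$
Thus $H'(w_0-r-a)=o_p(\eta)$. Lemma A2 applies with $\epsilon=1/T$, and Lemma A1 gives (1). The upper bound in Theorem 2 used only (1) and the form of (2), so it applies here too. ∎

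### A.6 Theorem 4

Let $\bar W=WL^{-1/2}$, $P=\bar W\bar W'$ and $\nu=\operatorname{tr}(M^p)=\operatorname{tr}(P^p)$. By (5),
$$W\Sigma^*W'=\frac{P^{p+1}}{4\nu}.$$
The vectors $b=L^{1/2}(2g-\mathbf 1)$ and $b_0=L^{1/2}\mathbf 1$ have unit length. With $\mu=W\mathbf 1/2$, every assignment satisfies $x-\mu=\bar Wb/2$ and $\mu=\bar Wb_0/2$.

**Part (a).** Let $\Theta=4\Sigma^*$. This is a correlation matrix with $\|L^{1/2}\Theta L^{1/2}\|=d^*$. Under Gaussian rounding, the covariance of $2g-\mathbf 1$ is
$$\tfrac2\pi\arcsin[\Theta]=\sum_{j\ge0}a_j\Theta^{\circ(2j+1)},\qquad a_j\ge0,\quad \sum_ja_j=1,\quad a_0=\tfrac2\pi,$$
where the arcsine and the powers are entrywise. Entrywise multiplication by a correlation matrix preserves positive semidefiniteness and does not increase the operator norm. Hence
$$\|\operatorname{Var}[b]\|\le d^*,\qquad S\succeq\frac{P^{p+1}}{2\pi\nu}.$$

Both $S$ and $P$ have column space $\operatorname{Col}(W)$. Operator monotonicity of fractional powers on that space gives
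$$A\preceq(2\pi\nu)^{1/(p+1)}P^\dagger,\qquad F\ge(2\pi\nu)^{-p/(p+1)}\nu.\tag{A7}$$
So $\Gamma=A^{1/2}\bar W/(2\sqrt F)$ satisfies $\|\Gamma\|^2\le\pi/2$. Since $H=\Gamma b$ and $h=\Gamma b_0$, the bounds on $d$ and $|h|$ follow.

To bound $\kappa$, write $b=L^{1/2}\operatorname{sign}(\Theta^{1/2}\gamma)$. For $c>0$, define $b_c$ by replacing $\operatorname{sign}(t)$ with $t/c$ clipped to $[-1,1]$. Then $|b_c|\le1$ and $\mathbb E|b-b_c|^2\le c$. Moreover, $b_c$ is $(\sqrt{d^*}/c)$-Lipschitz in $\gamma$.

For symmetric $B$ with $\|B\|\le1$, we get $\mathbb E|b'Bb-b_c'Bb_c|\le2\sqrt c$. The Gaussian Poincaré inequality bounds the standard deviation of $b_c'Bb_c$ by its Lipschitz constant, which is at most $2\sqrt{d^*}/c$. Therefore
$$\mathbb E\big|b'Bb-\mathbb E[b'Bb]\big|\le4\sqrt c+2\sqrt{d^*}/c.$$
Taking $c=(d^*)^{1/3}$ and multiplying by $\|\Gamma\|^2$ gives $\kappa\le3\pi(d^*)^{1/6}$.

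**Part (b).** By part (a), Theorems 1 and 2 apply. The bound on $F$ in (A7) gives $V\le\pi V^*/2$.

For the lower bound, note that
$$\|V^*P/4\|_p=N^{1/p}\sigma^2,\qquad V^*|\mu|^2\le N^{1/p}\sigma^2(d^*)^{1/p}.$$
Choose $R\to\infty$ with $R^2(d^*)^{1/p}\to0$, and let
$$\Omega=\frac{V^*(P/4+R^2\mu\mu')}{1+R^2(d^*)^{1/p}}.$$
Then $\mathcal N(0,\Omega)\in\mathcal F_p(\sigma)$. By (A3), $x'\Omega^\dagger x\le(1+o(1))/V^*$ uniformly over assignments. Lemma A4 thus applies under any design.

**Part (c).** With $\Omega=V^*P/4$, every assignment satisfies $x'\Omega^\dagger x\le|b+b_0|^2/V^*\le4/V^*$. By Lemma A4, vanishing worst-case length forces $V^*\to0$. The bound on row sums gives
$$\frac{\|P\|^2}{4\nu}\le\operatorname{tr}(W\Sigma^*W')\le\frac N4.$$
Hence $(d^*)^2=\|P\|^2/\nu^2\le N/\nu=V^*/(4\sigma^2)\to0$. ∎

### A.7 Proposition 1

The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that any square-integrable $Z(g)$ satisfies
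$$\operatorname{Var}[Z]\le\tfrac12\sum_k\mathbb E\big(Z(g)-Z(g^{(k)})\big)^2=\sum_k\mathbb E\big(Z(g)-Z(g^{(k)})\big)_+^2.$$
Applying it to $u'H$ for unit vectors $u$ gives $d\le\iota^2/2$.

Next let $0\preceq B\preceq I$ and $Z=|B^{1/2}H|$. By convexity, $Z(g)-Z(g^{(k)})\le u(g)'J_k$ for a vector $u(g)$ of length at most one that does not depend on $k$. Thus $\operatorname{Var}[Z]\le\iota^2$. With $\tilde Z$ an independent copy of $Z$,
$$\mathbb E|Z^2-\mathbb EZ^2|\le\mathbb E\big[|Z-\tilde Z|(Z+\tilde Z)\big]\le2\sqrt2\,\iota.$$
Splitting a general $B$ into its positive and negative parts gives $\kappa\le4\sqrt2\,\iota\le6\iota$.

In the special case, the matrix with columns $J_k$ has entries bounded by $F^{-1/2}$. It has at most $k_{\rm in}$ nonzero entries in each row and $k_{\rm out}$ in each column. Hence $\iota^2\le k_{\rm in}k_{\rm out}/F\to0$. Finally, $|h|^2\le N/F=O(1)$ and $|h|_D\le\sqrt d\,|h|\to0$. So Assumption 1 holds, and Theorem 1 applies. ∎
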